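# How Much Does a Small Radius Cost LinUCB?

Claude

*Autonomous unpublished manuscript*

## Abstract

On curved action sets, LinUCB with a small radius $\alpha$ is known to have regret $\widetilde O(\sqrt T/\alpha)$. We determine how far the factor $1/\alpha$ can be improved on the Euclidean ball, in every dimension, for Gaussian noise and a random parameter. As $\alpha\to0$, under a signal-to-noise condition on the first action, the regret at all polynomial horizons is $\min_{k\ge0}(\alpha^{-2k}+\alpha^{2k}T)$ up to logarithmic factors. The known bound is therefore attained at $\alpha=T^{-1/6},T^{-1/10},\dots$, whereas $\alpha=T^{-1/4},T^{-1/8},\dots$ give regret $\widetilde O(\sqrt T)$. For a fixed small radius, the expected regret divided by $\sqrt T$, averaged over horizons, has exact order $1/(\alpha\log(1/\alpha))$. The cause is that the design matrix grows in bursts separated by long plateaus. Our main tool is a supermartingale built from conjugate-gradient errors, which bounds the exploration that noise alone can produce.

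## 1 Introduction

Consider a linear bandit whose action set is the unit ball $\mathbb B_2^d$, with $d\ge2$. In round $t$ the learner plays $x_t$ and observes $y_t=\langle\theta^\star,x_t\rangle+\eta_t$. With $x^\star=\theta^\star/\|\theta^\star\|$, its regret is
$$R_T:=\sum_{t=1}^Tr_t,\qquad r_t:=\langle\theta^\star,x^\star-x_t\rangle .$$
Let $V_t=\lambda_0I+\sum_{u<t}x_ux_u^\top$ and $\hat\theta_t=V_t^{-1}\sum_{u<t}x_uy_u$. The algorithm $\alpha$-LinUCB chooses
$$(x_t,\theta_t)\in\operatorname{argmax}\big\{\langle\theta,x\rangle:\ x\in\mathbb B_2^d,\ \|\theta-\hat\theta_t\|_{V_t}\le\alpha\big\}.$$

Ben Yahmed, Abeille, Janz and Calauzènes (2026) proved that every $\alpha>0$ gives sublinear regret on smooth, strongly convex action sets. For $\alpha\le1$, their bounds on the ball read
$$\lambda_{\min}(V_t)=\widetilde\Omega(\alpha\sqrt t),\qquad R_T=\widetilde O(\sqrt T/\alpha).\tag{1}$$
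These bounds count only the exploration forced by the bonus. The estimate also moves with the noise, and for small $\alpha$ its error is much larger than the bonus perturbation. This leaves open whether the factor $1/\alpha$ is real. We answer this question with matching upper and lower bounds.

- *The regret of a vanishing radius.* The algorithm pays what explore-then-commit would pay if its exploration budget had to be a power of $\alpha^{-2}$ (Theorem 1). The regret bound in (1) is tight along one sequence of horizons and loose by the full factor $1/\alpha$ along another.
- *A spectral staircase.* All non-leading eigenvalues of $V_t$ stall until $\alpha\sqrt t$ catches up with them. Each then jumps by a factor $\alpha^{-2}$ (Theorem 2).
- *The cost of a fixed radius.* On average over horizons, $1/\alpha$ can be improved by a factor $\log(1/\alpha)$ and by no more (Theorem 3).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $L:=\log(1/\alpha)$. The eigenvalues of $V_t$ are $\lambda_{t,1}\ge\dots\ge\lambda_{t,d}$, with orthonormal eigenvectors $v_{t,i}$. We set
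$$q_t:=\|x_t\|^2_{V_t^{-1}},\qquad\nu_t:=\|\theta_t\|,\qquad\gamma_t:=\frac{\alpha}{\nu_t\sqrt{q_t}}.$$

## 2 Related work

The closest work is Ben Yahmed et al. (2026). We reuse their lower bound on $q_t$ and their crude spectral bound, both reproved in Appendix A. Their example of linear regret is a polygon, which lies outside their curvature assumption. The ball satisfies that assumption with the best possible ratio $M/m=1$, so our lower bounds apply within their class.

**LinUCB on the ball.** The $\Omega(d\sqrt T)$ lower bound of Rusmevichientong and Tsitsiklis (2010) holds for all algorithms and does not involve $\alpha$. We borrow their idea of converting posterior variance into regret. Banerjee et al. (2023) and Güçlü et al. (2026) relate optimal regret to $\sqrt t$ growth of the design. Fan et al. (2025) analyse LinUCB with a projected estimate and a radius much larger than $d^2(\sigma\sqrt{d+\log\log T}+1)$. There the non-leading eigenvalues have deterministic $\sqrt T$ asymptotics, in contrast with Theorem 2. We know of no earlier lower bound on a curved set that grows as $\alpha\to0$.

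**Incomplete learning and bursting.** Greedy least squares can stop learning (Lai and Robbins, 1982; Keskin and Zeevi, 2018; Slivkins et al., 2025), and weakly excited adaptive controllers can exhibit bursts (Anderson, 1985). We need a quantitative form of the first effect, valid from any state and in all directions.

**Tools.** The terms of our potential are the errors of the conjugate-gradient method (Hestenes and Stiefel, 1952). Lemma 5 uses a smoothed version of the prior–posterior ratio martingale of Waudby-Smith and Ramdas (2020).

## 3 Assumptions

Throughout, $\lambda_0\ge1$, $0<\alpha<1$, and ties are broken by any measurable function of the history. All unit vectors tie in the first round, and we fix $x_1$ independently of $\alpha$.

**Assumption 1 (Gaussian noise, random parameter).** The $\eta_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The parameter $\theta^\star$ is independent of them and has a Lebesgue density that does not depend on $\alpha$.

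The algorithm does not know this density, which may be concentrated arbitrarily close to a given parameter.

**Assumption 2 (Informative first action).** Almost surely, $\lambda_0|\langle\theta^\star,x_1\rangle|>20\sigma$.

This condition keeps individual updates small during the first burst. Theorem 3 does not use it.

## 4 Main Results

For integers $k\ge0$, define
$$\Lambda_k:=\alpha^{-2k},\qquad t_k:=\Lambda_k\Lambda_{k+1}=\alpha^{-4k-2},\qquad \rho_\alpha(T):=\min_{k\ge0}\Big(\Lambda_k+\frac T{\Lambda_k}\Big),$$
and let $t_{-1}:=0$. The minimum is attained at $k$ when $t_{k-1}\le T\le t_k$.

**Theorem 1 (Regret of a vanishing radius).** *Let Assumptions 1 and 2 hold and fix $s_0>0$. There is $C=C(d,s_0)$ such that, with probability tending to one as $\alpha\to0$,*
$$L^{-C}\rho_\alpha(T)\le R_T\le L^{C}\rho_\alpha(T)\qquad\text{for all }1\le T\le\alpha^{-s_0}.$$

In particular, tuning $\alpha=T^{-1/s}$ for a fixed $s>0$ gives
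$$\frac{\log R_T}{\log T}\longrightarrow\frac12+\frac{\operatorname{dist}(s,4\mathbb Z)}{2s}\qquad\text{in probability.}$$
The exponent in (1) is $1/2+1/s$. It is attained exactly when $s\in\{2,6,10,\dots\}$. Up to logarithms, the comparison is as follows.

| $\alpha$ | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-1/6}$ | $T^{-1/8}$ | $T^{-1/10}$ |
|---|---|---|---|---|---|
| Bound (1) | $T$ | $T^{3/4}$ | $T^{2/3}$ | $T^{5/8}$ | $T^{3/5}$ |
| Regret | $T$ | $T^{1/2}$ | $T^{2/3}$ | $T^{1/2}$ | $T^{3/5}$ |

Thus a polynomially small radius can achieve the optimal exponent, and enlarging it can make the regret polynomially worse. The next theorem gives the reason.

**Theorem 2 (Spectral staircase).** *In the setting of Theorem 1, with probability tending to one,*
$$L^{-C}\Lambda_k\le\lambda_{t,d}\le\lambda_{t,2}\le L^C\Lambda_k$$
*for all $k\ge0$ and $t\le\alpha^{-s_0}$ such that $L^Ct_{k-1}\le t\le L^{-C}t_k$.*

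So the spectral bound in (1) is tight just before $t_k$, and loose by $\alpha^{-2}$ just after it.

We finally fix $\alpha$ and let the horizon grow. For a sequence $(f_t)$, let $\underline{\operatorname{Av}}\,f_t$ and $\overline{\operatorname{Av}}\,f_t$ be the lower and upper limits, as $N\to\infty$, of the logarithmic average $(\log N)^{-1}\sum_{t\le N}f_t/t$.

**Theorem 3 (Cost of a fixed radius).** *Let Assumption 1 hold with $\theta^\star$ uniform on $\{1\le\|\theta\|\le2\}$. There are $c,C,\alpha_0>0$, depending only on $(d,\sigma,\lambda_0)$, such that for every $\alpha\le\alpha_0$,*
$$\frac{c}{\alpha\log(1/\alpha)}\le\underline{\operatorname{Av}}\,\frac{\mathbb ER_T}{\sqrt T}\le\overline{\operatorname{Av}}\,\frac{\mathbb ER_T}{\sqrt T}\le\frac{C}{\alpha\log(1/\alpha)}.$$

Any guarantee $\mathbb ER_T\le f(\alpha)\sqrt T$ valid for all large $T$ must therefore have $f(\alpha)\ge c/(\alpha\log(1/\alpha))$.

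## 5 Proof sketch

### 5.1 The spectral staircase

*Step 1.* The action satisfies $\hat\theta_t=\nu_t(I-\gamma_tV_t^{-1})x_t$, so it is nearly greedy when $\gamma_t\ll\lambda_{t,d}$. We call such rounds passive. The key fact is that $\det V_t$ grows essentially at most linearly over passive rounds (Corollary 4).

The increment of $\det V_t$ is $q_t\det V_t$, and noise can increase it. We bound it using a weighted sum of conjugate-gradient errors for the system $V_tz=\hat\theta_t$. The upward drift of the $k$th term is cancelled by the downward drift of the $(k+1)$st, which gives a supermartingale.

*Step 2.* Suppose the non-leading eigenvalues are near $\Lambda$. Rounds are then passive until $t\approx\Lambda^2/\alpha^2$. The top eigenvalue uses up the linear growth of the determinant, so the others stall.

*Step 3.* At that time the bonus forces one small eigenvalue up. The estimate acquires a component of size $\Lambda^{-1/2}$ in the poorly explored subspace, and Lemma 5 shows that it keeps it. Playing this component for $\Lambda^2/\alpha^2$ rounds raises the eigenvalue to $\Lambda/\alpha^2$. These rounds are again passive, so the other small eigenvalues stay near $\Lambda$. Each then makes the same jump in turn.

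### 5.2 From the staircase to regret

Reaching level $\Lambda$ costs regret $\Lambda$, and staying there costs $1/\Lambda$ per round. This gives $\rho_\alpha$. On the scale $\log T$, one cycle lasts about $4L$, and $R_T/\sqrt T$ is of order $1/\alpha$ for only a bounded part of it. This suggests the average $1/(\alpha L)$, which Appendix E proves.

## Conclusion

The factor $1/\alpha$ in (1) is attained, but only at the horizons where the algorithm bursts. Our proofs rely on Gaussian noise and a random parameter, and we have not optimised the dependence on $d$. We also do not know whether Theorem 3 holds without averaging over horizons.

## References

- B. D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica*, 1985.
- D. Banerjee, A. Ghosh, S. Ray Chowdhury and A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. *AISTATS*, 2023.
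- A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- W. Fan, K. Tan and Y. Wei. Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222, 2025.
- A. Güçlü, S. Bose and J. R. Birge. A unified optimism-agnostic framework for linear bandits over spherical action sets. arXiv:2609.32149, 2026.
- M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 1952.
- N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 2018.
- T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 1982.
- P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
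- A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.
- I. Waudby-Smith and A. Ramdas. Confidence sequences for sampling without replacement. *NeurIPS*, 2020.

## Appendix A. Preliminary results

Let $\mathcal H_t$ be generated by $y_1,\dots,y_{t-1}$, so that $V_t,\hat\theta_t,\theta_t,x_t$ are $\mathcal H_t$-measurable. We work under the auxiliary law $\mathbb P_0$ in which $\theta^\star\sim\mathcal N(0,\sigma^2\lambda_0^{-1}I)$, and transfer the conclusions by comparing densities. Under $\mathbb P_0$, given $\mathcal H_t$,
$$\theta^\star\sim\mathcal N(\hat\theta_t,\sigma^2V_t^{-1}),\qquad\xi_t:=y_t-\langle\hat\theta_t,x_t\rangle\sim\mathcal N\big(0,\sigma^2(1+q_t)\big).$$
In particular, $\|\hat\theta_t-\theta^\star\|_{V_t}^2/\sigma^2\sim\chi^2_d$. The updates are
$$\hat\theta_{t+1}=\hat\theta_t+\xi_tV_{t+1}^{-1}x_t,\qquad\det V_{t+1}=(1+q_t)\det V_t.$$
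Since $q_t\le1$, we have $V_{t+1}\preceq2V_t$ and
$$\sum_{u=a}^{b-1}q_u\le2\log\frac{\det V_b}{\det V_a}\le 2d\log b.\tag{2}$$

We use two standard facts. By Ville's inequality, a nonnegative supermartingale ever reaches a level $z$ with probability at most its initial value divided by $z$. Also, for $v\ne0$,
$$0\prec A\preceq B\quad\Longrightarrow\quad\frac{\det B}{\det A}\ge\frac{v^\top Bv}{v^\top Av},\tag{3}$$
because every eigenvalue of $A^{-1/2}BA^{-1/2}$ is at least one.

**Lemma 1 (Decision rule).** *In every round, $\|x_t\|=1$, $\theta_t=\nu_tx_t$, $\nu_t\ge\|\hat\theta_t\|$, and*
$$\hat\theta_t=\nu_t(I-\gamma_tV_t^{-1})x_t,\qquad\gamma_t\le\lambda_{t,d},\qquad q_t\ge\max\Big\{\frac{\alpha^2}{\nu_t^2\lambda_{t,d}^2},\frac1{\lambda_0+t}\Big\}.\tag{4}$$

*Proof.* The point $\theta_t$ maximises the norm over the ellipsoid, and $x_t=\theta_t/\nu_t$. It also maximises $\langle\cdot,x_t\rangle$ there, so $V_t(\theta_t-\hat\theta_t)=\alpha x_t/\sqrt{q_t}=\gamma_t\theta_t$. This is the identity in (4).

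If $\theta_t+h$ is another boundary point, then $\|h\|_{V_t}^2=-2\gamma_t\langle h,\theta_t\rangle$. As $\|\theta_t+h\|\le\|\theta_t\|$, the right side is at least $\gamma_t\|h\|^2$. Multiples of such vectors $h$ are dense, so $\gamma_t\le\lambda_{t,d}$. This is equivalent to the first bound on $q_t$. The second follows from $\lambda_{t,1}\le\lambda_0+t$. ∎

**Lemma 2 (Crude bounds).** *Let $Q_t:=\sum_{u<t}\|x_u-x^\star\|^2=2R_{t-1}/\|\theta^\star\|$. Then*
$$\|x_t-x^\star\|\le\frac{2\|\theta_t-\theta^\star\|}{\|\theta^\star\|},\qquad\frac td\le\lambda_{t,1}\le\lambda_0+t,\qquad\lambda_{t,2}\le\lambda_0+Q_t,\tag{5}$$
$$(t-1)\|x^\star\|^2_{V_t^{-1}}\le2d+\frac{2Q_t}{\lambda_{t,d}},\qquad(t-1)\langle v_{t,d},x^\star\rangle^2\le4d(\lambda_0+Q_t).\tag{6}$$
*If $\beta\ge1$ and $\|\hat\theta_u-\theta^\star\|_{V_u}\le\beta$ for all $u\le t$, then also*
$$\|\theta_t-\theta^\star\|\le\frac{2\beta}{\sqrt{\lambda_{t,d}}},\qquad\nu_t\le3\beta,\qquad\lambda_{t,d}\ge\frac{\alpha\sqrt t}{3\beta\sqrt{2d\log(1+t)}}.\tag{7}$$

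*Proof.* The bounds in (5) follow from the triangle inequality, the trace of $V_t$, and its compression to $(x^\star)^\perp$. For (6), write $x^\star=x_u+(x^\star-x_u)$ and use $\sum_{u<t}\|x_u\|^2_{V_t^{-1}}\le d$. The second inequality follows on multiplying by $\lambda_{t,d}\le\lambda_{t,2}$.

The first bound in (7) is the triangle inequality. The hypothesis at $u=1$ gives $\|\theta^\star\|\le\beta$, hence $\nu_u\le3\beta$. By (4), $q_u\ge\alpha^2/(9\beta^2\lambda_{t,d}^2)$ for all $u\le t$. Sum this and apply (2). ∎

## Appendix B. The Krylov potential

Fix $j\in\{1,\dots,d\}$, with the convention $\lambda_{d+1}=0$. Let $V\succ0$ have $\lambda_j>\lambda_{j+1}$, and let $\psi_i$ be the coordinates of a vector $\psi$ in its eigenbasis. For functions $f,g$, put
$$\langle f,g\rangle:=\sum_{i\le j}\frac{\psi_i^2}{\lambda_i}f(\lambda_i)g(\lambda_i),\qquad\|f\|^2:=\langle f,f\rangle.$$
Writing $\mathcal P_k$ for the polynomials of degree at most $k$, define
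$$e_k(V,\psi):=\min\{\|\pi\|^2:\pi\in\mathcal P_k,\ \pi(0)=1\},\qquad\Phi_t:=\sum_{k=0}^{d-1}256^k\,e_k(V_t,\hat\theta_t)^{1/4}.$$
Let $q_t^+:=\sum_{i\le j}\langle x_t,v_{t,i}\rangle^2/\lambda_{t,i}$ and $q_t^-:=q_t-q_t^+$. Round $t$ is **$(j,\varepsilon)$-passive** if
$$\gamma_t\le\varepsilon\lambda_{t,j},\qquad\lambda_{t,j+1}\le\varepsilon\lambda_{t,j},\qquad\nu_t\lambda_{t,j}\ge20\sigma.$$
This event belongs to $\mathcal H_t$. The $e_k$ decrease with $k$, so for $\varepsilon\le1/2$, (4) gives
$$c_d\,\nu_t^2q_t^+\le\Phi_t^4\le C_d\,\nu_t^2q_t^+\qquad\text{in every passive round.}\tag{8}$$

**Proposition 3 (Krylov supermartingale).** *There are $\kappa,\varepsilon_0>0$, depending only on $d$ and with $\kappa\varepsilon_0\le1/5$, such that the following holds for $\varepsilon\le\varepsilon_0$. If round $t$ is $(j,\varepsilon)$-passive, then*
$$\mathbb E_0[W_{t+1}\mid\mathcal H_t]\le W_t,\qquad\text{where}\quad W_t:=\Phi_t\Big(\frac{\lambda_{t,1}\cdots\lambda_{t,j}}{(\det V_t)^{\kappa\varepsilon}}\Big)^{1/4}.$$

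*Proof.* Assume $\varepsilon\le1/(4d)$. Constants in $O(\cdot)$ depend only on $d$. Once $\kappa$ is found, we take $\varepsilon_0=\min\{1/(4d),1/(5\kappa)\}$. We update the design first and the estimate second.

*Step 0: the minimising polynomials.* Let $n$ be the number of distinct points carrying positive weight in $\langle\cdot,\cdot\rangle$. For $k\ge n$ we have $e_k=0$. For $k<n$ we have $e_k>0$, and the minimiser $\pi_k$ is unique and satisfies
$$\pi_k\perp\lambda\mathcal P_{k-1},\qquad\langle\pi_k,1\rangle=e_k.\tag{9}$$
Thus $\pi_k$ is the $k$th orthogonal polynomial of $\sum_{i\le j}\psi_i^2\delta_{\lambda_i}$, and its roots lie in $[\lambda_j,\lambda_1]$. Consequently,
$$\tfrac12\le1-2d\varepsilon\le\pi_k(\gamma)\le1\qquad\text{for }0\le\gamma\le2\varepsilon\lambda_j.\tag{10}$$

*Step 1: the design update.* Put $x=x_t$, $\psi=\hat\theta_t/\nu_t$ and $V(s)=V_t+sxx^\top$ for $s\in[0,1]$. Since $V(s)^{-1}x=V_t^{-1}x/(1+sq_t)$, (4) gives
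$$\psi=(I-\gamma V(s)^{-1})x,\qquad\gamma:=\gamma_t(1+sq_t).\tag{11}$$
Eigenvalues and coordinates now refer to $V(s)$. As $V_t\preceq V(s)\preceq2V_t$, both $\gamma$ and $\lambda_{j+1}$ are at most $2\varepsilon\lambda_j$, and $\gamma\le2\lambda_d$.

The subspace spanned by $x,V(s)x,V(s)^2x,\dots$ does not depend on $s$. On it, $V(s)$ has simple eigenvalues, which move continuously and cannot cross the gap below $\lambda_j$. By (11), $n$ counts those above the gap, so $n$ is constant. Hence $e:=e_k(V(s),\psi)$ vanishes identically if $k\ge n$. If $k<n$, it is smooth and may be differentiated with its minimiser $\pi$ held fixed.

Let $\varphi(\lambda)=\pi(\lambda)^2/\lambda$ above the gap and $\varphi=0$ below it, so that $e=\psi^\top\varphi(V(s))\psi$. Write $\varphi[\cdot,\cdot]$ for the divided difference. The Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives
$$e'=\sum_{i,l}\varphi[\lambda_i,\lambda_l]\,c_ic_l,\qquad c_i:=\psi_ix_i.$$
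For $i\le j$ we have $c_i=w(\lambda_i)\psi_i^2$, where $w(\lambda):=\lambda/(\lambda-\gamma)=1+O(\varepsilon)$. For $l>j$ we have $|c_l|\le x_l^2$. Define $q^\pm$ for $V(s)$ as above, and note that $e\le e_0\le q^+=\langle w^2,1\rangle$.

Set $b:=\langle w\pi,1\rangle$. If $f\in\mathcal P_k$, then $w\cdot(f-f(\gamma))\in\lambda\mathcal P_{k-1}$. So (9) gives
$$\langle w\pi,f\rangle=f(\gamma)\,b.$$
Taking $f=\pi$ and using (10), we obtain $b=(1+O(\varepsilon))e$. By the product rule for divided differences, the terms of $e'$ with $i,l\le j$ sum to
$$\begin{aligned}-b^2+2\sum_{l\le j}c_l\big\langle w\pi,\pi[\cdot,\lambda_l]\big\rangle&=-b^2+2b\,\big\langle w^2,\pi-\pi(\gamma)\big\rangle\\&=-e\big(2q^+-e+O(\varepsilon q^+)\big).\end{aligned}$$
The last step uses $\langle w^2,\pi\rangle=e+O(\varepsilon\sqrt{e_0e})$, which follows from (9) and Cauchy–Schwarz.

The terms with exactly one index above $j$ contribute $O(e\sum_{l>j}x_l^2/\lambda_j)=O(\varepsilon eq^-)$. The remaining terms vanish. Since $e\le q^+$, there is $\kappa=\kappa(d)$ with
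$$(\log e)'\le-q^++\kappa\varepsilon(q^++q^-).$$
Now $q^+$ is the derivative of $\log(\lambda_1\cdots\lambda_j)$, and $q^++q^-$ is that of $\log\det V(s)$. So replacing $V_t$ by $V_{t+1}$, with $\hat\theta_t$ fixed, does not increase $W_t$.

*Step 2: the estimate update.* Work at $s=1$, and put $\zeta:=\xi_t/\nu_t$ and $a(\lambda):=1/(\lambda-\gamma)$. By (11), the update multiplies $\psi_i$ by $1+\zeta a(\lambda_i)$ for each $i\le j$. Let $\tilde e_k$ be the new value of $e_k$. It is zero for $k\ge n$.

Fix $k<n$ and write $\pi=\pi_k$, $e=e_k$ and $A_k:=\|a\pi_k\|$. By (9), there is an orthogonal decomposition
$$a\pi=\bar a\pi+f+g_k,\qquad f\in\lambda\mathcal P_{k-1},\quad g_k\perp\mathcal P_k.$$
Here $\bar a=\langle a\pi,\pi\rangle/e$, and $A_k^2=\bar a^2e+\|f\|^2+\|g_k\|^2$.

Call $\zeta$ small if $|\zeta|\le\lambda_{t,j}/4$. Then $|\zeta a(\lambda_i)|\le1/2$ for $i\le j$, and $|\zeta\bar a|\le1/2$. We test with the admissible polynomial $\pi-\zeta f$. Since $\langle\pi,af\rangle=\|f\|^2$,
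$$\begin{aligned}\tilde e_k&\le\|(1+\zeta\bar a)\pi+\zeta g_k-\zeta^2af\|^2\\&=(1+\zeta\bar a)^2e-2\zeta^2(1+\zeta\bar a)\|f\|^2+\zeta^2\|g_k-\zeta af\|^2\\&\le(1+\zeta\bar a)^2e+\zeta^2\big(2\|g_k\|^2-\tfrac12\|f\|^2\big).\end{aligned}$$
Bound the fourth root by its tangent at $(1+\zeta\bar a)^2e$. For $|z|\le1/2$ we have $(1+z)^{-3/2}\in[1/2,3]$ and $\sqrt{1+z}\le1+z/2-z^2/16$. Therefore
$$(\tilde e_k/e)^{1/4}\le1+\frac{\zeta\bar a}2+\frac{\zeta^2}e\Big(2\|g_k\|^2-\frac{A_k^2}{16}\Big).$$
When $\zeta$ is not small, test with $\pi$ and use the tangent at $e$:
$$(\tilde e_k/e)^{1/4}\le1+\frac{\zeta\bar a}2+\frac{\zeta^2A_k^2}{4e}.$$

Given $\mathcal H_t$, $\zeta$ is a centred Gaussian. It fails to be small only if $|\xi_t|>5\sigma$, which exceeds three standard deviations. That event carries less than a tenth of the variance. Since $\frac9{10}\cdot\frac1{16}-\frac1{10}\cdot\frac14=\frac1{32}$,
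$$\mathbb E_0[\tilde e_k^{1/4}\mid\mathcal H_t]-e_k^{1/4}\le\mathbb E_0[\zeta^2\mid\mathcal H_t]\;e_k^{-3/4}\Big(2\|g_k\|^2-\frac{A_k^2}{32}\Big).\tag{12}$$

*Step 3: cancellation.* We have $g_{n-1}=0$, because $\mathcal P_{n-1}$ interpolates every function on $n$ points. For $k<n-1$, both $a\pi_k-\pi_k(\gamma)a$ and $a\pi_{k+1}-\pi_{k+1}(\gamma)a$ lie in $\mathcal P_k$. By (10),
$$\|g_k\|\le\operatorname{dist}(a,\mathcal P_k)\le2A_{k+1}.$$
As $e_{k+1}\le e_k$, it follows that
$$256^k\,e_k^{-3/4}\cdot2\|g_k\|^2\le256^{k+1}\,e_{k+1}^{-3/4}\,A_{k+1}^2/32.$$
The sum of (12) with weights $256^k$ is therefore nonpositive. Together with Step 1, this proves the proposition. ∎

**Corollary 4 (Growth of the determinant).** *Let $\tau$ be a finite stopping time, $K\ge1$ and $\varepsilon\le\varepsilon_0$. With $\mathbb P_0$-probability at least $1-C_dK^{-1/4}$,*
$$\Big(\frac{\det V_t}{\det V_\tau}\Big)^{1-\kappa\varepsilon}\le1+Kq_\tau\sum_{u=\tau}^{t-1}\frac{\nu_\tau^2}{\nu_u^2}$$
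*for every $t\ge\tau$ such that rounds $\tau,\dots,t-1$ are all $(d,\varepsilon)$-passive.*

*Proof.* Let $D_t$ be the left side. Stop $W$ at the first non-passive round from $\tau$ on. By Ville's inequality and (8), with the stated probability $\nu_u^2q_uD_u\le K\nu_\tau^2q_\tau$ in all earlier rounds $u\ge\tau$. Now sum the inequality $D_{u+1}-D_u\le q_uD_u$. ∎

## Appendix C. The estimate does not return

**Lemma 5 (No return).** *Let $\tau$ be a finite stopping time, $1\le j<d$ and $K\ge1$. Put $\ell:=\lambda_{\tau,j+1}$, and let $P$ project onto the span of $v_{\tau,j+1},\dots,v_{\tau,d}$. Given $\mathcal H_\tau$, with $\mathbb P_0$-probability at least $1-3/K$,*
$$\|P\hat\theta_t\|\ge\frac{\sigma}{K\sqrt\ell}\qquad\text{for every }t\ge\tau\text{ with }\lambda_{t,j+1}\ge K^2\ell.$$

*Proof.* Let $\delta:=\sigma/(K\sqrt\ell)$, and let $\Sigma_t$ be the compression of $\sigma^2V_t^{-1}$ to the range of $P$. For $t\ge\tau$, consider the martingale
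$$\mathbb E_0\big[e^{-\|P\theta^\star\|^2/(2\delta^2)}\mid\mathcal H_t\big]=\Delta_t\exp\Big(-\tfrac12\|P\hat\theta_t\|^2_{(\delta^2I+\Sigma_t)^{-1}}\Big),$$
where $\Delta_t:=\det(I+\Sigma_t/\delta^2)^{-1/2}$. Its initial value is at most $\Delta_\tau$.

The eigenvalues of $\Sigma_t$ are nonincreasing in $t$. The smallest equals $K^2\delta^2$ at time $\tau$. By interlacing, it is at most $\delta^2$ once $\lambda_{t,j+1}\ge K^2\ell$. If moreover $\|P\hat\theta_t\|<\delta$, the martingale is at least
$$e^{-1/2}\sqrt{(1+K^2)/2}\;\Delta_\tau\ge K\Delta_\tau/3.$$
Ville's inequality completes the proof. ∎

## Appendix D. Proof of Theorems 1 and 2

**Reduction and conventions.** Up to an arbitrarily small probability, $\theta^\star$ lies in a bounded set $\Theta$ on which its density is bounded and $\inf_{\theta\in\Theta}\lambda_0|\langle\theta,x_1\rangle|>20\sigma$. On $\{\theta^\star\in\Theta\}$, the true law is at most a constant times $\mathbb P_0$. We therefore work on this event, and discard a bounded number of events whose $\mathbb P_0$-probability tends to zero.

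Write $a\lesssim b$ if $a\le L^Cb$ for all small $\alpha$, with $C=C(d,s_0)$, and write $a\approx b$ if also $b\lesssim a$. A statement "for $t\lesssim t_k$" holds uniformly over $t\le L^At_k$ for each fixed $A$, with exponents depending on $A$. We consider levels $k\le\lceil s_0/4\rceil$, and cap all times at $N:=\lceil\alpha^{-s_0-7}\rceil$.

A union bound on $\chi_d^2$ tails lets us take $\beta=L$ in Lemma 2. Thus, for $t\le N$,
$$\|x_t-x^\star\|^2\lesssim1/\lambda_{t,d},\qquad\lambda_{t,d}\gtrsim\alpha\sqrt t,\qquad\nu_t\lesssim1,\qquad\lambda_{t,1}\approx t.\tag{13}$$
We prove by induction that there are deterministic times $a_k\approx t_k$ with
$$\lambda_{a_k,d}\approx\lambda_{a_k,2}\approx\Lambda_k,\qquad R_{a_k}\lesssim\Lambda_{k+1}.\tag{14}$$

### D.1 The first plateau

As long as all actions have been $\pm x_1$, we have $V_t=\lambda_0I+(t-1)x_1x_1^\top$ and $\hat\theta_t=z_tx_1$, where
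$$z_t:=\frac1{\lambda_0+t-1}\sum_{u<t}\big(\langle\theta^\star,x_1\rangle+\tilde\eta_u\big).$$
Here $\tilde\eta_u:=-\eta_u$ if $x_u=-x_1$, and $\tilde\eta_u:=\eta_u$ otherwise. Given $\theta^\star$, these variables are i.i.d. $\mathcal N(0,\sigma^2)$.

Almost surely, $z_t\ne0$ for all $t\ge2$ and $z_t\to\langle\theta^\star,x_1\rangle\ne0$. So $\inf_{t\ge2}|z_t|$ is positive, and its law does not depend on $\alpha$. We may assume that it is at least $1/L$.

Set $a_0:=\lfloor\alpha^{-2}L^{-3}\rfloor$. If $2\le t\le a_0$ and all earlier actions were $\pm x_1$, then $\gamma_t\le L\alpha\sqrt{\lambda_0+t}<1$. So $I-\gamma_tV_t^{-1}$ is invertible, and (4) forces $x_t=\pm x_1$. This proves (14) for $k=0$.

For $a_0\le t\le N$ we have $\|x_1\|^2_{V_t^{-1}}\le1/a_0$, and hence
$$\nu_t\ge|\langle\hat\theta_t,x_1\rangle|\ge|\langle\theta^\star,x_1\rangle|-L/\sqrt{a_0}\ge20\sigma/\lambda_0.$$
In the rest of this appendix, passive means $(d,1/L)$-passive. By the last display, for small $\alpha$,
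$$\text{round }t\in[a_0,N]\text{ is passive whenever }q_t\ge L^3\alpha^2/\lambda_{t,d}^2.\tag{15}$$
Moreover, $\nu_t\approx1$ and $(\det V_N)^{\kappa/L}=O(1)$. For each stopping time $\tau\ge a_0$ used below, Corollary 4 with $K=L$ therefore lets us assume that
$$\det V_t/\det V_\tau\lesssim1+q_\tau(t-\tau)\qquad\text{while rounds remain passive.}\tag{16}$$

### D.2 The burst

Assume (14) for $k$. Write $\Lambda=\Lambda_k$ and $\Lambda'=\Lambda_{k+1}$, so that $t_k=\Lambda\Lambda'=\Lambda^2/\alpha^2$. For $a_k\le t\lesssim t_k$, (5) and (13) give
$$Q_t\lesssim\Lambda',\qquad\lambda_{t,2}\lesssim\Lambda',\qquad\lambda_{t,1}\approx t_k.\tag{17}$$
For $a_k\le\tau\le t\lesssim t_k$, (6) and (13) then give
$$\|x_t\|^2_{V_\tau^{-1}}\le2\|x^\star\|^2_{V_\tau^{-1}}+\frac{2\|x_t-x^\star\|^2}{\lambda_{\tau,d}}\lesssim\Lambda^{-2}.\tag{18}$$

We construct stopping times $a_k=\tau_1\le\dots\le\tau_d\lesssim t_k$ such that
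$$\lambda_{\tau_j,j}\gtrsim\Lambda',\qquad\lambda_{\tau_j,j+1}\lesssim\Lambda.\tag{19}$$
This holds for $j=1$. Suppose it holds for some $j<d$. Put $\tau=\tau_j$, and take $P$ and $\ell\approx\Lambda$ as in Lemma 5.

*(a) The action acquires a new component.* Let $\tau'$ be the first time at which $\lambda_{t,j+1}\ge L^2\ell$. By (13), $\tau'\lesssim t_k$. Also $\lambda_{\tau',j+1}\le2L^2\ell\lesssim\Lambda$.

Lemma 5 with $K=L$ gives $\|P\hat\theta_t\|\gtrsim\Lambda^{-1/2}$ for all $t\ge\tau'$. The correction $\|\theta_t-\hat\theta_t\|\lesssim\alpha\Lambda^{-1/2}$ is negligible in comparison, and $x_t=\theta_t/\nu_t$. In the other direction, $\|Px_t\|^2\le\ell\|x_t\|^2_{V_\tau^{-1}}$. Using (18), we conclude that
$$\|Px_t\|^2\approx1/\Lambda\qquad(\tau'\le t\le\tau'+t_k).\tag{20}$$

*(b) One eigenvalue grows linearly.* Let $Z_t:=\operatorname{Tr}(PV_t)$. The min–max principle gives $\lambda_{t,j+1}\le Z_t$. Conversely, take $v=v_{\tau,l}$ with $l>j$, and compress $V_\tau\preceq V_t$ to the span of $v_{\tau,1},\dots,v_{\tau,j},v$. By interlacing and (3),
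$$\lambda_{t,1}\cdots\lambda_{t,j+1}\ge\lambda_{\tau,1}\cdots\lambda_{\tau,j}\;v^\top V_tv.$$
By (17) and (19), $\lambda_{t,i}\approx\lambda_{\tau,i}$ for $i\le j$ and $\tau\le t\lesssim t_k$. So $\lambda_{t,j+1}\approx Z_t$ in this range. In particular $Z_{\tau'}\approx\Lambda$, and (20) yields
$$\lambda_{t,j+1}\approx Z_t\approx\Lambda+(t-\tau')/\Lambda\qquad(\tau'\le t\le\tau'+t_k).\tag{21}$$

*(c) The other eigenvalues stall.* In the same range, Cauchy–Schwarz gives
$$q_t\ge\frac{\|Px_t\|^2}{Z_t}\gtrsim\frac1{\alpha^2t_k+t-\tau'}.$$
The threshold in (15) is $\lesssim1/t_k$. Hence, for a large enough constant $A$, all rounds from $\tau'$ to $\tau_{j+1}:=\tau'+\lceil L^{-A}t_k\rceil$ are passive.

By (16) and (18), the determinant grows over these rounds by a factor $\lesssim t_k/\Lambda^2=\alpha^{-2}$. By (21), the $(j+1)$st eigenvalue alone grows by a factor $\approx\alpha^{-2}$. No eigenvalue decreases, so each of the others grows by a factor $\lesssim1$. This proves (19) for $j+1$.

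### D.3 The next plateau

Let $\tau$ be the first round $t\ge\tau_d$ with $q_t\le L^2/t$. By (2), $\tau\le2\tau_d$. So (17) and (19) give $\lambda_{\tau,d}\approx\lambda_{\tau,2}\approx\Lambda'$.

From now on the threshold in (15) is $\lesssim1/t_{k+1}$, while $q_t\ge1/(\lambda_0+t)$. For a large enough constant $A$, all rounds from $\tau$ to $a_{k+1}:=\lfloor L^{-A}t_{k+1}\rfloor$ are therefore passive. On this interval, (16) gives
$$\det V_t/\det V_\tau\lesssim t/\tau\approx\lambda_{t,1}/\lambda_{\tau,1}.$$
Hence $\lambda_{t,d}\approx\lambda_{t,2}\approx\Lambda'$ throughout the interval. Also, (13) and (17) give
$$R_T\lesssim\Lambda_{k+1}+T/\Lambda_{k+1}\qquad(T\le N).\tag{22}$$
This proves (14) for $k+1$ and completes the proof of Theorem 2. ∎

### D.4 Regret

The upper bound in Theorem 1 follows from (22) and the trivial bound $R_T\lesssim T$.

For the lower bound, note that $\langle v_{t,d},\theta^\star\rangle$ is Gaussian with variance $\sigma^2/\lambda_{t,d}$ given $\mathcal H_t$. So its absolute value is below $\sigma/(L^2\sqrt{\lambda_{t,d}})$ with probability at most $L^{-2}$. We discard this event for each of the $O(L)$ powers of two $t\le N$. We may also assume $R_1\ge1/L$, since $R_1>0$ almost surely and does not depend on $\alpha$.

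Then (6) gives $R_t\gtrsim t/\lambda_{t,d}\gtrsim t/\Lambda_k$ for every power of two $t\le a_k$. By monotonicity of the regret,
$$R_T\gtrsim\min\{T,t_k\}/\Lambda_k\qquad(T\le N).$$
For $T\le t_0$, this is $R_T\gtrsim T$. For $t_{k-1}\le T\le t_k$ with $k\ge1$, applying it at levels $k-1$ and $k$ gives $R_T\gtrsim\Lambda_k+T/\Lambda_k$. This proves Theorem 1. ∎

## Appendix E. Proof of Theorem 3

Here $c,C$ depend only on $(d,\sigma,\lambda_0)$, the radius $\alpha$ is small and fixed, and $o(1)$ refers to $t\to\infty$. On the shell $\{1\le\|\theta^\star\|\le2\}$, the true law and $\mathbb P_0$ agree up to constant factors. Define
$$Y_t:=\frac{\alpha\sqrt t}{\lambda_{t,d}},\qquad S_t(\delta):=\big\{|\nu_t-\tfrac32|\le\delta\big\}.$$
Call round $t$ *regular* if $S_t(1)$ holds and $\lambda_{t,d}\ge40\sigma$.

Let $\mathcal B_t$ be the event that some round $u\ge t$ has $|\nu_u-\|\theta^\star\||>1/20$ or $\lambda_{u,d}<u^{1/3}$. Applying (7) at each $u$ with $\beta=\log u$ shows that $\mathbb P_0(\mathcal B_t)$ decays faster than every power of $t$. Outside $\mathcal B_t$, the values $\nu_u$ with $u\ge t$ differ by at most $0.1$.

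### E.1 Time spent below a level

The bound (7) loses logarithms, which we can no longer afford.

**Lemma 6 (Escape time).** *Fix $t$ and $\ell>0$. Let $\tau$ be the first round $u\ge t$ that is irregular or has $\lambda_{u,d}>\ell$. Then $\mathbb E_0[\tau-t\mid\mathcal H_t]\le C\ell^2/\alpha^2$.*

*Proof.* By summing over the levels $\ell,\ell/2,\ell/4,\dots$, it suffices to start from a stopping time at which the smallest eigenvalue lies in $(\ell/2,\ell]$. Before $\tau$, (4) gives $\gamma_u\le\ell$ and $q_u\ge h:=\alpha^2/(9\ell^2)$.

Put $\Gamma=2/\varepsilon_0$ and divide time into epochs. At the start of an epoch, one of the $d$ intervals $(\ell\Gamma^i,\ell\Gamma^{i+1}]$, $0\le i<d$, contains no eigenvalue. Choose one, let $\ell'=\ell\Gamma^i$, and let $j<d$ be the number of eigenvalues above it. The epoch ends at $\tau$ or when $\lambda_{u,j+1}>2\ell'$, whichever is first. No pair $(i,j)$ can recur, so there are at most $d^2$ epochs. We bound the expected length of one.

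In each round of the epoch, $\operatorname{Tr}V_u^{-1}$ decreases by
$$\|V_u^{-1}x_u\|^2/(1+q_u)\ge q_u^-/(4\ell').$$
It starts below $2d/\ell$, so at most $C/h$ rounds have $q_u^-\ge h/2$. If $j=0$, then $q_u^-=q_u$ and we are done.

If $j\ge1$, every round of the epoch is $(j,\varepsilon_0)$-passive. Set
$$G_u:=\Phi_u\prod_{l>j}(\lambda_{u,l}/\ell)^{-1/4}.$$
By (8), $cq_u^+\le G_u^4\le Cq_u^+$ during the epoch. By Proposition 3,
$$\mathbb E_0[G_{u+1}\mid\mathcal H_u]\le G_u(1+q_u)^{-1/5}\le G_u(1-q_u/10)\le G_u-cG_u^5.$$
The rounds not yet counted have $q_u^+\ge h/2$, and hence $G_u\ge g:=ch^{1/4}$.

Let $\Psi(0)=0$ and $\Psi'(z)=\min\{1,(g/z)^5\}$. This function is increasing, concave and at most $5g/4$. Its tangent inequality gives
$$\mathbb E_0[\Psi(G_{u+1})\mid\mathcal H_u]\le\Psi(G_u)-cg^5\,\mathbf 1\{G_u\ge g\}.$$
By optional stopping, the expected number of these rounds is at most $Cg^{-4}\le C/h$. ∎

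### E.2 Upper bound

Let $p_t(y):=\mathbb P_0(Y_t\ge y,\ S_t(0.7))$.

*Step 1: approaching the level $\alpha\sqrt t$ triggers a burst.* We claim that, for every $K\ge1$,
$$\overline{\operatorname{Av}}\,p_t(1/K)\le C\log(2K)/L.\tag{23}$$
Take $t$ large and condition on $\mathcal H_t$, within the event defining $p_t(1/K)$. Put $v=v_{t,d}$ and $\ell=\lambda_{t,d}\le K\alpha\sqrt t$.

By Lemma 5, with probability at least $1/2$, we have $|\langle v,\hat\theta_u\rangle|\ge\sigma/(6\sqrt\ell)$ whenever $\lambda_{u,d}\ge36\ell$. By Lemma 6 and Markov's inequality, there is an integer $A\in[K^2,CK^2]$ such that, with probability at least $3/4$, either $\lambda_{At,d}\ge36\ell$ or some round in $[t,At]$ is irregular. The second alternative implies $\mathcal B_t$.

Suppose both events occur and $\mathcal B_t$ does not. For $u\ge At$ we have $\|\theta_u-\hat\theta_u\|\le\alpha/(6\sqrt\ell)$, so $|\langle v,x_u\rangle|\ge c/\sqrt\ell$ provided $\alpha\le\sigma/2$. By (3),
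$$\det V_{2At}/\det V_t\ge cAt/\ell^2\ge c\alpha^{-2}\ge1/\alpha.$$
Taking expectations gives
$$\tfrac14p_t(1/K)\le L^{-1}\,\mathbb E_0\log\frac{\det V_{2At}}{\det V_t}+o(1).$$
In the sum $\sum_{t\le N}t^{-1}\log(\det V_{2At}/\det V_t)$, each increment $\log(1+q_u)$ has total weight at most $1+\log(2A)$. By (2), the sum is at most $(1+\log(2A))\,d\log(2AN)$. This proves (23).

*Step 2: large values of $Y_t$.* Let $2\le y\le t^{1/6}$ and $u=\lceil t/y^2\rceil\ge t^{2/3}$. Suppose that $Y_t\ge y$ and $S_t(0.6)$ hold, and that $\mathcal B_u$ fails. Then $Y_u\ge1$ and $S_u(0.7)$ hold. Moreover, for large $t$, all rounds in $[u,t]$ are regular and have smallest eigenvalue at most $\alpha\sqrt t/y$. Lemma 6 and Markov's inequality give
$$\mathbb P_0(Y_t\ge y,\ S_t(0.6))\le Cy^{-2}p_u(1)+\mathbb P_0(\mathcal B_u).$$
The event $Y_t>t^{1/6}$ is contained in $\mathcal B_t$, and $Y_t\le\sqrt t$ always. A dyadic decomposition of $Y_t$ therefore yields
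$$\mathbb E_0[Y_t;S_t(0.6)]\le\sum_{i\ge0}2^{-i}p_t(2^{-i})+C\sum_{i\ge1}2^{-i}p_{\lceil t/4^i\rceil}(1)+o(1).\tag{24}$$
The right side is at most $C$ for large $t$. Replacing $t$ by $\lceil t/4^i\rceil$ does not change $\overline{\operatorname{Av}}$ of a bounded sequence, and both series converge uniformly in $t$. So (23) implies
$$\overline{\operatorname{Av}}\;\mathbb E_0[Y_t;S_t(0.6)]\le C/L.$$

*Step 3: regret.* On the shell, $r_t\le\min\{4,\,2\|\theta_t-\theta^\star\|^2\}$, and $S_t(0.6)$ holds outside $\mathcal B_t$. Also
$$\mathbb E_0[\|\theta_t-\theta^\star\|^2\mid\mathcal H_t]\le(d\sigma^2+\alpha^2)/\lambda_{t,d}.$$
Hence
$$\sqrt t\;\mathbb Er_t\le(C/\alpha)\,\mathbb E_0[Y_t;S_t(0.6)]+o(1).$$
Since $\sum_{T\le N}T^{-3/2}R_T\le3\sum_{t\le N}r_t/\sqrt t$, the upper bound in Theorem 3 follows. We also record that, for large $t$,
$$\mathbb E_0[Y_t;S_t(0.6)]\le C,\qquad\mathbb ER_t\le C\sqrt t/\alpha.\tag{25}$$

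### E.3 Lower bound

*Step 1: the smallest eigenvalue returns to order $\alpha\sqrt t$.* The event $\{|\|\theta^\star\|-3/2|\le0.3\}$ has $\mathbb P_0$-probability $p>0$, independent of $\alpha$. Take $n$ large. By (5), (25) and Markov's inequality, we may remove from this event a set of probability at most $C\alpha+o(1)$ so that $\mathcal B_n$ fails and
$$\lambda_{n,d}\ge\alpha^2\sqrt n,\qquad\lambda_{2n,2}\le\alpha^{-2}\sqrt n.$$
Then $\log(\det V_{2n}/\det V_n)\le CL$. By (2), some round in $[n,2n)$ has $q_t\le CL/n$. Let $\tau$ be the first such round, with $\tau=2n$ if there is none.

Apply Corollary 4 at $\tau$, with $\varepsilon=\varepsilon_0$ and $K=L$. For small $\alpha$, its conclusion and all the preceding properties hold together with probability at least $p/2$. We claim that on this event
$$Y_t\ge c\quad\text{for some }t\in[n,n'],\qquad n':=\lceil\alpha^{-16}\rceil\,n.$$

All rounds in this interval are regular. If one of them is not $(d,\varepsilon_0)$-passive, then (4) gives $\varepsilon_0\lambda_{t,d}<\gamma_t\le4\alpha\sqrt t$, and the claim holds. Otherwise, Corollary 4 gives
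$$\det V_{n'}/\det V_\tau\le(CL^2n'/n)^{5/4}.$$
The top eigenvalue accounts for a factor of at least $cn'/n$. Therefore
$$\lambda_{n',d}\le CL^{5/2}(n'/n)^{1/4}\,\alpha^{-2}\sqrt n\le\alpha^{-7}\sqrt n\le\alpha\sqrt{n'}.$$
Thus $Y_{n'}\ge1$, and the claim holds in this case too.

*Step 2: averaging.* Monotonicity of the eigenvalues gives $Y_u\ge Y_t/\sqrt2$ for $u\in[t/2,t]$. On the event of Step 1, $S_u(0.4)$ holds for all $u\ge n/2$, outside the negligible event $\mathcal B_{\lceil n/2\rceil}$. So for all large $n$,
$$\sum_{n/2\le u\le n'}\frac{\mathbb E_0[Y_u;S_u(0.4)]}u\ge c.$$
For large $N$, the interval $[1,N]$ contains at least $c(\log N)/L$ disjoint windows of this form. Hence
$$\underline{\operatorname{Av}}\;\mathbb E_0[Y_t;S_t(0.4)]\ge c/L.\tag{26}$$

*Step 3: regret.* Given $\mathcal H_t$, with probability at least $1/2$ we have $\langle v_{t,d},\theta^\star\rangle^2\ge\sigma^2/(4\lambda_{t,d})$. On $S_t(0.4)\setminus\mathcal B_t$, the parameter lies in the shell. When both hold and $t\ge2$, (6) gives
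$$\lambda_0+2R_t\ge ct/\lambda_{t,d}=c\sqrt t\,Y_t/\alpha.$$
Consequently,
$$\frac{\mathbb ER_t}{\sqrt t}\ge\frac c\alpha\,\mathbb E_0[Y_t;S_t(0.4)]-o(1).$$
Together with (26), this proves the lower bound in Theorem 3. ∎
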